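\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\hr}{\widehat\rho}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DLL}{D_{\mathrm{LL}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Self-fictitious-play for Monotone Ergodic Mean-field Games\\ on the Torus: Sharp Bias without a Potential}
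\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-fictitious-play (SFP), a single player best-responds to her own occupation measure, which she updates at rate $\lambda$. For ergodic mean-field games on $\T^d$ with a convex cylindrical potential, Bai, Lauri\`ere, Ren and Wang bounded the stationary bias of SFP by $O(\sqrt\lambda)$. We remove the potential and the cylindrical structure. For running costs that are uniformly convex with quadratic growth, and for every Lipschitz, Lasry--Lions monotone coupling, we prove finite-time bounds on the distance between the belief and the Nash equilibrium. We then determine the bias, when $d\le3$ or when the coupling factors through a Hilbert-valued moment. If the derivative of the coupling and the Hessian of the cost in the control have a concave modulus of continuity $\omega$, the bias is $O(\sqrt\lambda\,\omega(\sqrt\lambda))$, and for each $\omega$ some game attains this order. For a Lipschitz modulus and a nonconstant moment, the bias has exact order $\lambda$. For every game covered by the earlier theorem it is $o(\sqrt\lambda)$. The proof applies one stability estimate for perturbed fictitious play twice, to the belief and to its expectation.
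\end{abstract}

\noindent\textbf{Keywords:} ergodic mean field games, fictitious play, self-interacting diffusions, exploitability.

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC}, describe equilibria among many small players who interact through their distribution. In a stationary equilibrium, this distribution is also the long-run occupation measure of each player. One may therefore hope that a single player, who never observes the population, can learn the equilibrium from her own trajectory. This paper shows that she can do so in monotone games on the torus with Lipschitz couplings, and studies how accurate the procedure is.

\medskip
\noindent\textbf{Ergodic MFGs.}
A player controls $dX_t=\alpha_t\,dt+\sqrt2\,dW_t$ on $\T^d=\R^d/\mathbb Z^d$. Facing a population $m$, she minimizes the long-run average of $c(X_t,\alpha_t)+f(m,X_t)$. Set $H(x,p)=\inf_\alpha\{\alpha\cdot p+c(x,\alpha)\}$. Her optimal feedback is $H_p(x,\nabla u^m)$, where
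\[
\Delta u^m+H(x,\nabla u^m)+f(m,x)=\delta^m .
\]
A Nash equilibrium is a measure $m^*$ that is invariant under the optimal response to $m^*$.

\medskip
\noindent\textbf{From fictitious play to self-interaction.}
Fictitious play was brought to MFGs by Cardaliaguet and Hadikhanloo~\cite{CH}, for potential games. Perrin et al.~\cite{Perrin} treated its continuous-time version in finite monotone games, and Mouzouni~\cite{Mouzouni} studied a myopic dynamics for the ergodic problem. These schemes use the law of the whole population. Diffusions driven by their own occupation measure were analyzed by Bena\"im, Ledoux and Raimond~\cite{BLR}. Du, Ren, Suciu and Wang~\cite{DRSW} used them, with exponential weights, to sample mean-field Langevin equilibria. Recently, Kouhkouh~\cite{Kouhkouh} compared law-dependent and self-interacting games under dissipativity, with the feedback held fixed.

The closest work is that of Bai, Lauri\`ere, Ren and Wang~\cite{BLRW}, who introduced \emph{self-fictitious-play}:
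\begin{equation}\label{eq:sfp}
dX_t=H_p\bigl(X_t,\nabla u^{m_t}(X_t)\bigr)dt+\sqrt2\,dW_t,\qquad dm_t=\lambda(\delta_{X_t}-m_t)\,dt .
\end{equation}
They assume that $f$ is the linear derivative of $\Phi(\la\ell,m\ra)$, where $\ell:\T^d\to\R^D$ and $\Phi$ is convex and $C^2$. The process $(X_t,Y_t)$, with $Y_t=\la\ell,m_t\ra$, then has a unique invariant law $\rho_\lambda$. Their main theorem~\cite[Theorem~3.6]{BLRW} gives, for $\lambda\le1$,
\begin{equation}\label{eq:old}
\cw_1\bigl(\rho_\lambda,\ m^*\otimes\rho^Y_\lambda\bigr)\le C\sqrt\lambda ,
\end{equation}
where $\rho_\lambda^Y$ is the second marginal. We call the left-hand side the \emph{bias}. The order $\sqrt\lambda$ is described as sharp in~\cite[Remark~3.8]{BLRW}. The relaxation time provided by~\cite[Theorem~3.4]{BLRW} is exponentially large in $1/\lambda$.

\medskip
\noindent\textbf{Our contribution.}
We assume that $c$ is uniformly convex in $\alpha$ with quadratic growth, and that $f$ is Lipschitz and monotone. No potential is required.
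\begin{enumerate}
\item \emph{Convergence of the belief} (Theorem~\ref{thm:belief}). From any initial condition,
\[
\E\,\cw_1(m_t,m^*)^2\le C\bigl(e^{-\lambda t}+r_d(\lambda)\bigr),
\]
where $r_d(\lambda)=\lambda$ for $d\le3$ and $r_d(\lambda)\to0$ polynomially in every dimension. With the decreasing update rates~\eqref{eq:rates}, which include uniform averaging, $m_t\to m^*$ almost surely.
\item \emph{A smaller bias} (Theorem~\ref{thm:main}). Suppose that $d\le3$, or that $f$ factors through a Hilbert-valued moment of $m$. If $c_{\alpha\alpha}$ and the derivative of $f$ have a concave modulus of continuity $\omega$, the right-hand side of~\eqref{eq:old} becomes $C\sqrt\lambda\,\omega(\sqrt\lambda)$. This is $o(\sqrt\lambda)$ under the assumptions of~\cite{BLRW}. For a Lipschitz modulus it is $C\lambda$, and this accuracy holds from time $2\lambda^{-1}\log(1/\lambda)$ on.
\item \emph{Matching lower bounds} (Theorem~\ref{thm:sharp}). In the setting of item~2, the bias is at least $\lambda/C$ for small $\lambda$ whenever the moment is nonconstant. For each $\omega$, some game has bias of exact order $\sqrt\lambda\,\omega(\sqrt\lambda)$.
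\end{enumerate}
The sharpness remark of~\cite{BLRW} therefore needs to be corrected. In its linear--quadratic example, the distance in question is in fact $\frac{\sqrt5}{4}\lambda+O(\lambda^2)$; see Subsection~\ref{sub:lq}.

\medskip
\noindent\textbf{Method and related ideas.}
Our Lyapunov function is the exploitability. Its use for best-response dynamics in monotone games is due to Hofbauer and Sandholm~\cite{HS07,HS09} and, for MFGs, to~\cite{Perrin}. It cannot be evaluated at $m_t$, which is in general not the invariant law of a feedback. We evaluate it along an auxiliary average of densities and fluxes, of the kind used in~\cite{CH}. The main new step is the resulting pathwise stability estimate, Proposition~\ref{prop:stab}, in which the convexity of $c$ absorbs the perturbation of the belief. The noise is handled by a Poisson equation, as in~\cite{BLR}.

A bias proportional to the step size is familiar in smooth finite-dimensional stochastic approximation~\cite{DDB,AG}. Allmeier and Gast~\cite{AG} allow parameter-dependent noise, and point out that a square-root bias is to be expected without differentiability. They assume a finite noise space, four derivatives and stability of the mean flow, so their theorems do not apply here. An error of order $\lambda$ for the state marginal was computed in a Gaussian example in~\cite[Example~3]{DRSW}.

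\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:pre} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives three examples. Section~\ref{sec:proofs} contains the proofs, except for two standard arguments placed in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Ergodic monotone MFGs}
We write $\la h,\mu\ra=\int h\,d\mu$ and $\|\mu\|_\TV=\sup_{\|h\|_\infty\le1}\la h,\mu\ra$, and we identify measures with their densities. The next two assumptions hold throughout, for some $\kappa\ge1$.

\begin{assum}[Running cost]\label{ass:c}
The cost $c\in C^2(\T^d\times\R^d)$ satisfies
\[
\kappa^{-1}I\le c_{\alpha\alpha}\le\kappa I,\qquad |c_x(x,\alpha)|\le\kappa(1+|\alpha|^2).
\]
\end{assum}

\begin{assum}[Lipschitz monotone coupling]\label{ass:f}
For all $m,m'\in\mathcal P(\T^d)$ and $x,x'\in\T^d$,
\[
|f(m,x)-f(m',x')|\le\kappa\bigl(\cw_1(m,m')+|x-x'|\bigr),\qquad \la f(m,\cdot)-f(m',\cdot),m-m'\ra\ge0 .
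\]
\end{assum}

Both are implied by Assumptions~2.3 and~3.1 of~\cite{BLRW}.

\subsection{Representations of the coupling}
The following notion treats finite-dimensional moments and the full belief in the same way.

\begin{defn}
A \emph{representation} of $f$ consists of a separable Banach space $(B,\|\cdot\|)$, a Lipschitz map $\ell:\T^d\to B$ and a Lipschitz function $V:\T^d\times K\to\R$ such that
\[
f(m,x)=V(x,\la\ell,m\ra),\qquad\text{where } K:=\{\la\ell,m\ra:\ m\in\mathcal P(\T^d)\}.
\]
\end{defn}

The set $K$ is compact and convex. Every $f$ satisfying Assumption~\ref{ass:f} has a \emph{canonical} representation. Its space $B$ is the completion of the finite signed measures under
\[
\|\mu\|_*=\sup\{\la h,\mu\ra:\ |h(0)|\le1,\ \Lip(h)\le1\},
\]
and $\ell(x)=\delta_x$. In that case $K$ is $\mathcal P(\T^d)$ with the distance $\cw_1$. The cylindrical potentials of~\cite{BLRW} are represented by $B=\R^D$ and $V(x,y)=\nabla\Phi(y)\cdot\ell(x)$.

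We fix a representation and write $V^y=V(\cdot,y)$. Some results need the following condition.

\begin{assum}\label{ass:B}
Either $B$ is a Hilbert space, or $d\le3$.
\end{assum}

\subsection{Self-fictitious play and its reduction}
For a continuous vector field $a$ on $\T^d$, let $L_a=\Delta+a\cdot\nabla$ and let $\pi_a$ be its invariant probability measure. For $y\in K$, let $(\delta^y,u^y)$ solve
\begin{equation}\label{eq:hjb}
\Delta u^y+H(x,\nabla u^y)+V^y=\delta^y,\qquad \textstyle\int u^y\,dx=0 .
\end{equation}
The optimal feedback, its invariant law and the best-response map $T:K\to K$ are
\[
b^y=H_p(\cdot,\nabla u^y),\qquad \hr_y=\pi_{b^y},\qquad T(y)=\la\ell,\hr_y\ra .
\]

We allow the update rate to decrease. For $\lambda\in(0,1]$ and $\gamma\in[0,1]$, set
\begin{equation}\label{eq:rates}
\lambda_t=\frac{\lambda}{1+\gamma\lambda t},\qquad \tau_t=\int_0^t\lambda_s\,ds,\qquad\text{so that}\quad \lambda_t=\lambda e^{-\gamma\tau_t}.
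\end{equation}
We call $\tau_t$ the slow time. If $(X_t,m_t)$ solves~\eqref{eq:sfp} with $\lambda_t$ in place of $\lambda$, then $Y_t=\la\ell,m_t\ra$ satisfies
\begin{equation}\label{eq:XY}
dX_t=b^{Y_t}(X_t)\,dt+\sqrt2\,dW_t,\qquad dY_t=\lambda_t\bigl(\ell(X_t)-Y_t\bigr)dt .
\end{equation}
The dynamics of~\cite{BLRW} is the case $\gamma=0$. The initial law on $\T^d\times K$ is arbitrary, and $\cw_1$ on this space refers to the distance $|x-x'|+\|y-y'\|$.

Constants $C$ may depend on the game and its representation, and may change from line to line. They never depend on $\lambda$, $\gamma$, $t$ or the initial law.

\subsection{Exploitability and Lasry--Lions divergence}
\begin{defn}
The cost and the \emph{exploitability} of a continuous feedback $a$ against $y\in K$ are
\[
J(a,y)=\la c(\cdot,a)+V^y,\pi_a\ra,\qquad \cg(a,y)=J(a,y)-\delta^y .
\]
\end{defn}

Let $D_c(\alpha,\beta)=c(x,\alpha)-c(x,\beta)-c_\alpha(x,\beta)\cdot(\alpha-\beta)$, with $x$ omitted from the notation. It lies between $|\alpha-\beta|^2/(2\kappa)$ and $\kappa|\alpha-\beta|^2/2$. We have $c_\alpha(x,b^y)=-\nabla u^y$ and $H(x,\nabla u^y)=b^y\cdot\nabla u^y+c(x,b^y)$. Hence~\eqref{eq:hjb} gives $D_c(a,b^y)=c(\cdot,a)+V^y-\delta^y+L_au^y$. Integrating against $\pi_a$, we obtain
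\begin{equation}\label{eq:gap}
\cg(a,y)=\la D_c(a,b^y),\pi_a\ra\ge0,\qquad J(b^y,y)=\delta^y .
\end{equation}
In this notation, the Lasry--Lions divergence of~\cite[Definition~2.4]{BLRW} is
\begin{equation}\label{eq:LL}
\DLL(\nabla u^y,\nabla u^{y'})=\cg(b^y,y')+\cg(b^{y'},y)=-\la V^y-V^{y'},\hr_y-\hr_{y'}\ra .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Convergence of the belief and existence of an invariant measure}

\begin{lem}[Regularity of the best response]\label{lem:reg}
Let Assumptions~\ref{ass:c} and~\ref{ass:f} hold. For each $y\in K$, equation~\eqref{eq:hjb} has a unique solution in $\R\times C^2(\T^d)$. It satisfies $\|u^y\|_{C^2}+\|b^y\|_{C^1}\le C$ and
\[
|\delta^y-\delta^{y'}|+\|u^y-u^{y'}\|_{C^1}+\|b^y-b^{y'}\|_\infty+\|\hr_y-\hr_{y'}\|_\TV\le C\|y-y'\| .
\]
The map $T$ has a unique fixed point $y^*$, and $m^*=\hr_{y^*}$ is the unique Nash equilibrium.
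\end{lem}

We write $u^*,b^*,V^*$ for the objects attached to $y^*$. Solving the second equation of~\eqref{eq:XY} expresses $Y_t\in K$ as a Lipschitz functional of the path of $X$. By the lemma and Picard iteration, \eqref{eq:XY} has a unique strong solution, which depends continuously on the initial point.

For $s\in(0,1]$, set
\[
r_d(s)=s\quad(d\le3),\qquad r_4(s)=s\log(e/s),\qquad r_d(s)=s^{2/(d-2)}\quad(d\ge5).
\]

\begin{thm}[Convergence of the belief]\label{thm:belief}
Let Assumptions~\ref{ass:c} and~\ref{ass:f} hold, and let $\lambda\in(0,1]$, $\gamma\in[0,1]$ and $2\le p<\infty$. For all $t\ge0$,
\begin{equation}\label{eq:beliefW}
\bigl\|\cw_1(m_t,m^*)\bigr\|_{L^p}^2\le C_p\bigl(r_d(\lambda_t)+e^{-\tau_t}\bigr).
\end{equation}
If $\gamma>0$, then $\cw_1(m_t,m^*)\to0$ almost surely. If Assumption~\ref{ass:B} also holds, then
\begin{equation}\label{eq:beliefY}
\|Y_t-y^*\|_{L^p}^2\le C_p\bigl(\lambda_t+e^{-\tau_t}\bigr).
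\end{equation}
\end{thm}

\begin{prop}[Invariant law]\label{prop:inv}
Let Assumptions~\ref{ass:c} and~\ref{ass:f} hold, and let $\gamma=0$. Then~\eqref{eq:XY} has exactly one invariant probability measure $\rho_\lambda$ on $\T^d\times K$.
\end{prop}

\subsection{Distance to the Nash equilibrium}
The bias depends on how differentiable the data are at the equilibrium. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)=1$. We allow $\omega(0)>0$, and we put
\[
\Omega(r)=r\,\omega(r).
\]

\begin{assum}[Differentiability with modulus $\omega$]\label{ass:om}
There are a constant $C$ and a bounded linear map $A:B\to C(\T^d)$ such that, for all $y\in K$ and all $(x,\alpha)$,
\begin{align*}
\|V^y-V^*-A(y-y^*)\|_\infty&\le C\,\Omega(\|y-y^*\|),\\
|c_{\alpha\alpha}(x,\alpha)-c_{\alpha\alpha}(x,b^*(x))|&\le C\,\omega(|\alpha-b^*(x)|).
\end{align*}
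\end{assum}

This always holds with $\omega\equiv1$ and $A=0$. It holds with $\omega(r)=r$ if $y\mapsto V^y$ has a Lipschitz derivative and $c_{\alpha\alpha}$ is locally Lipschitz.

For continuous $h:\T^d\times K\to\R$, let $\|h\|_\sharp=\|h\|_\infty+\sup_x\Lip(h(x,\cdot))$, and define
\[
\mathsf d(\rho,\rho')=\sup\{\la h,\rho-\rho'\ra:\ \|h\|_\sharp\le1\}.
\]
Since $K$ is bounded, $\cw_1\le C\,\mathsf d$. The distance $\mathsf d$ also dominates the total variation distance between the first marginals. For $\nu\in\mathcal P(K)$, we write $\hr_\cdot\otimes\nu$ for $\hr_y(dx)\nu(dy)$.

\begin{thm}[Main theorem]\label{thm:main}
Let Assumptions~\ref{ass:c}, \ref{ass:f}, \ref{ass:B} and~\ref{ass:om} hold, and let $\lambda\in(0,1]$ and $\gamma\in[0,\frac12]$. For every initial law and every $t\ge0$:
\begin{enumerate}
\item (Conditional equilibrium.)
\[
\mathsf d\bigl(\Law(X_t,Y_t),\ \hr_\cdot\otimes\Law(Y_t)\bigr)\le C\bigl(\lambda_t+e^{-\tau_t}\bigr).
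\]
\item (Lasry--Lions divergence.)
\[
\E\,\DLL(\nabla u^*,\nabla u^{Y_t})\le C\bigl(\lambda_t+e^{-\tau_t}\bigr).
\]
\item (Distance to the equilibrium.)
\[
\mathsf d\bigl(\Law(X_t,Y_t),\ m^*\otimes\Law(Y_t)\bigr)\le C\Bigl(\sqrt{\lambda_t}\;\omega\bigl(\sqrt{\lambda_t}\bigr)+e^{-\tau_t/2}\Bigr).
\]
\end{enumerate}
\end{thm}

Parts 1 and 2 extend the first two parts of~\cite[Theorem~3.6]{BLRW} to finite times and to non-potential games. Part 3 also improves the rate.

\begin{cor}[Stationary bias]\label{cor:stat}
Under Assumptions~\ref{ass:c}, \ref{ass:f}, \ref{ass:B} and~\ref{ass:om}, for all $\lambda\in(0,1]$,
\[
\cw_1\bigl(\rho_\lambda,\ m^*\otimes\rho_\lambda^Y\bigr)+\|\rho_\lambda^X-m^*\|_\TV\le C\sqrt\lambda\,\omega(\sqrt\lambda).
\]
For a game satisfying Assumptions~2.3 and~3.1 of~\cite{BLRW}, the left-hand side is $o(\sqrt\lambda)$ as $\lambda\to0$. It is $O(\lambda)$ if, in addition, $\nabla^2\Phi$ and $c_{\alpha\alpha}$ are locally Lipschitz.
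\end{cor}

\begin{proof}
Take $\gamma=0$, start from $\rho_\lambda$, and let $t\to\infty$ in part 3. In the setting of~\cite{BLRW}, $B=\R^D$ is a Hilbert space. The functions $\nabla^2\Phi$ and $c_{\alpha\alpha}$ are uniformly continuous on compact sets, and $c_{\alpha\alpha}$ is bounded. Hence Assumption~\ref{ass:om} holds for some modulus with $\omega(0)=0$. In the locally Lipschitz case it holds with $\omega(r)=r$.
\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Let Assumptions~\ref{ass:c}, \ref{ass:f} and~\ref{ass:B} hold, and suppose that $\ell$ is not constant. For all sufficiently small $\lambda$,
\[
\cw_1\bigl(\rho_\lambda,\ m^*\otimes\rho_\lambda^Y\bigr)\ge\frac\lambda C,\qquad \int\|y-y^*\|^2\,\rho_\lambda^Y(dy)\ge\frac\lambda C .
\]
\item For each modulus $\omega$, the game of Subsection~\ref{sub:cos} satisfies Assumptions~\ref{ass:c}, \ref{ass:f}, \ref{ass:B} and~\ref{ass:om}. For this game and all sufficiently small $\lambda$,
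\[
\cw_1\bigl(\rho_\lambda,\ m^*\otimes\rho_\lambda^Y\bigr)\ge C^{-1}\sqrt\lambda\,\omega(\sqrt\lambda).
\]
\end{enumerate}
\end{thm}

\begin{rem}[The exponent $1/2$]
No game in the class of~\cite{BLRW} has bias of order $\sqrt\lambda$. However, for $\omega(r)=r^\beta$ with $0<\beta\le1$, the game in part 2 belongs to that class and has bias of order $\lambda^{(1+\beta)/2}$. Some regularity beyond $C^2$ is therefore needed for any exponent larger than $1/2$. The order $\sqrt\lambda$ itself is attained when $\omega\equiv1$, by a coupling that is not differentiable.
\end{rem}

\begin{rem}[Decreasing rates]
For $\lambda=\gamma=1$, the belief is the uniform average $(1+t)^{-1}(m_0+\int_0^t\delta_{X_s}ds)$. Theorem~\ref{thm:belief} then gives $\E\,\cw_1(m_t,m^*)^2=O(1/t)$ when $d\le3$. For $\lambda=1$ and $\gamma=\frac12$, we have $e^{-\tau_t/2}=\lambda_t=2/(2+t)$. If $\omega(r)=r$, the error in part 3 of Theorem~\ref{thm:main} is then $O(1/t)$.
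\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Linear--quadratic case}\label{sub:lq}
The example of~\cite[Section~4.1]{BLRW} is posed on $\R$, outside our assumptions, but it can be computed directly. It has $m^*=\mathcal N(0,1)$ and
\[
dX_t=-(X_t+Y_t)\,dt+\sqrt2\,dW_t,\qquad dY_t=\lambda(X_t-Y_t)\,dt .
\]
Put $s=\lambda/(2+2\lambda)$. As shown there, $\rho_\lambda$ and $m^*\otimes\rho_\lambda^Y$ are centered Gaussian laws with covariances
\[
\Sigma_1=\begin{pmatrix}1-s&s\\ s&s\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}1&0\\0&s\end{pmatrix}.
\]
Their squared $\cw_2$ distance is $\Tr\Sigma_1+\Tr\Sigma_2-2\Tr M^{1/2}$, where $M=\Sigma_2^{1/2}\Sigma_1\Sigma_2^{1/2}$. In dimension two, $(\Tr M^{1/2})^2=\Tr M+2\sqrt{\det M}$. Therefore
\[
\cw_2^2\bigl(\rho_\lambda,m^*\otimes\rho_\lambda^Y\bigr)=2+s-2\sqrt{1-s+s^2+2s\sqrt{1-2s}}=\tfrac54s^2+O(s^3),
\]
that is, $\cw_2=\frac{\sqrt5}4\lambda+O(\lambda^2)$. The upper bound $O(\sqrt\lambda)$ given for this example in~\cite{BLRW} is true, but the matching lower bound asserted in~\cite[Remark~3.8]{BLRW} is not. The simulations of~\cite{BLRW} report a different quantity. It includes $\E|Y-y^*|$, which does have order $\sqrt\lambda$.

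\subsection{Non-potential convolution couplings}
Let $c=|\alpha|^2/2$ and $f(m,\cdot)=k*m$, where $k$ is smooth and $\operatorname{Re}\hat k(j)\ge0$ for $j\ne0$. For a signed measure $\mu$ of mass zero,
\[
\la k*\mu,\mu\ra=\sum_{j\ne0}\operatorname{Re}\hat k(j)\,|\hat\mu(j)|^2\ge0 ,
\]
so $f$ is monotone. The odd part of $k$ is unrestricted. If it is nonzero, there is no potential. If infinitely many $\hat k(j)$ are nonzero, $f$ is not a function of finitely many moments.

Take $B=H^{-s}(\T^d)$ with $s>d/2+1$, and $\ell(x)=\delta_x$. Then $V$ is linear in $y$, and all our assumptions hold with $\omega(r)=r$. The bias has exact order $\lambda$ in every dimension. For $d\le3$, the canonical representation gives the same conclusion when $k$ is merely Lipschitz.

\subsection{A cosine model with prescribed regularity}\label{sub:cos}
This is a variant of the cosine model of~\cite{BLRW}. Given a modulus $\omega$, let $d=1$, $B=\R$ and
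\[
c=\tfrac12\alpha^2,\qquad \ell(x)=\cos2\pi x,\qquad V(x,y)=\Phi'(y)\,\ell(x),\qquad \Phi'(y)=\int_0^{\max(y,0)}\omega(r)\,dr .
\]
On $K=[-1,1]$, the function $\Phi'$ is Lipschitz, nondecreasing and convex. Thus Assumptions~\ref{ass:c}, \ref{ass:f} and~\ref{ass:B} hold. For $y\le0$ we have $u^y=0$ and $T(y)=0$, so $y^*=0$ and $m^*$ is the Lebesgue measure. By concavity of $\omega$,
\begin{equation}\label{eq:Phi}
\tfrac12\Omega(y)\le\Phi'(y)\le\Omega(y),\qquad y\ge0 .
\end{equation}
Hence Assumption~\ref{ass:om} holds with $A=0$. If $\omega(0)=0$, then $\Phi\in C^2$ and the game satisfies the assumptions of~\cite{BLRW}.

\section{Proofs}\label{sec:proofs}

\subsection{Regularity estimates}
We use the following classical facts on diffusions with bounded drift. They follow from the Gaussian bounds and H\"older estimates for the transition density~\cite{Aronson}, Doeblin's argument on the torus~\cite[Chapter~3]{BLP}, and the elliptic $W^{2,q}$ estimate~\cite[Theorem~9.11]{GT}.

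\begin{lem}\label{lem:lin}
For each $R>0$ there are $C$ and $\theta\in(0,1)$ such that the following holds for all continuous $a$ with $\|a\|_\infty\le R$ and all $h\in C(\T^d)$.
\begin{enumerate}
\item[(i)] The invariant law $\pi_a$ is the only probability measure solving $\Delta\pi=\nabla\cdot(a\pi)$. Its density satisfies $\pi_a\ge1/C$ and $\|\pi_a\|_{C^{1/2}}\le C$.
\item[(ii)] The semigroup $P^a_t$ of $L_a$ preserves $C(\T^d)$, and $\|P_t^ah-\la h,\pi_a\ra\|_\infty\le C\theta^t\|h\|_\infty$.
\item[(iii)] There is a unique $\psi=S_ah\in\bigcap_{q<\infty}W^{2,q}$ with $\int\psi\,dx=0$ such that $L_a\psi+h$ is constant. The constant is $\la h,\pi_a\ra$, and $\|S_ah\|_{C^1}\le C\|h\|_\infty$.
\end{enumerate}
\end{lem}

The function $\Delta S_ah$ is continuous, so It\^o's formula applies to $S_ah$ by mollification. By testing against unit vectors, (iii) extends to $\R^n$-valued $h$, with the Euclidean norm and a constant independent of $n$.

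Since $L_aS_{a'}h=\la h,\pi_{a'}\ra-h+(a-a')\cdot\nabla S_{a'}h$, we have
\begin{align}
\la h,\pi_a-\pi_{a'}\ra&=\la(a-a')\cdot\nabla S_{a'}h,\pi_a\ra,\label{eq:pi}\\
S_ah-S_{a'}h&=S_a\bigl((a-a')\cdot\nabla S_{a'}h\bigr).\label{eq:S}
\end{align}
For drifts bounded by $R$, \eqref{eq:pi} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tv}
\|\pi_a-\pi_{a'}\|_\TV^2\le C\la|a-a'|^2,\pi_a\ra\le C\la D_c(a,a'),\pi_a\ra .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Existence and the bounds in $x$ are proved in Appendix~\ref{app:hjb}. Subtracting two equations~\eqref{eq:hjb} gives
\[
L_a(u^y-u^{y'})+V^y-V^{y'}=\delta^y-\delta^{y'},\qquad a=\int_0^1H_p\bigl(\cdot,s\nabla u^y+(1-s)\nabla u^{y'}\bigr)ds .
\]
Lemma~\ref{lem:lin}(iii) yields uniqueness and the Lipschitz bounds for $\delta^y$ and $u^y$. The bound for $b^y$ follows from $|H_{pp}|\le\kappa$, and the bound for $\hr_y$ from~\eqref{eq:tv}.

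Thus $T$ is continuous, and it has a fixed point by Schauder's theorem. Equilibria correspond to fixed points through $m=\hr_y$ and $y=\la\ell,m\ra$. For two fixed points $y,y'$, monotonicity makes the right-hand side of~\eqref{eq:LL} nonpositive. By~\eqref{eq:gap}, $b^y=b^{y'}$, hence $y=y'$.
\end{proof}

By the uniform H\"older bound on the densities, $y\mapsto\hr_y$ is also continuous into $C(\T^d)$.

\subsection{Stability of perturbed fictitious play}
This subsection uses the slow time $\tau$, and a dot denotes $d/d\tau$. Exact fictitious play is the flow $\dot z=T(z)-z$. We let the best response be computed at a wrong belief $y$.

\begin{prop}\label{prop:stab}
There are $C,\eta>0$ with the following property. Let $y:[0,\infty)\to K$ be continuous, and let $\dot z=T(y)-z$ with $z_0=y^*$. Then
\[
\|z_\tau-y^*\|^2\le C\int_0^\tau e^{-(1+\eta)(\tau-\sigma)}\|y_\sigma-z_\sigma\|^2\,d\sigma .
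\]
\end{prop}

\begin{proof}
\emph{Step 1: an averaged feedback.} Define a density $\mu_\tau$ and a flux $w_\tau$ by
\[
\dot\mu=\hr_y-\mu,\qquad \dot w=b^y\hr_y-w,\qquad (\mu_0,w_0)=(m^*,b^*m^*).
\]
These are $C^1$ curves of continuous functions on $\T^d$. The pair $(\mu,w)$ is an average of pairs $(\hr_{y'},b^{y'}\hr_{y'})$. Hence $1/C\le\mu\le C$, the feedback $a=w/\mu$ is bounded by $C$, and $\Delta\mu=\nabla\cdot(a\mu)$. It follows that
\[
\mu=\pi_a,\qquad z=\la\ell,\mu\ra,\qquad V^z=f(\mu,\cdot).
\]
Set
\[
G=\cg(a,z),\qquad Q=\la D_c(b^y,a),\hr_y\ra .
\]
The function $G$ is locally Lipschitz in $\tau$, and $G_0=0$.

\medskip
\noindent\emph{Step 2: three static bounds.} We use $\delta^z\le J(b^*,z)$, then monotonicity, then~\eqref{eq:gap} and~\eqref{eq:tv}:
\begin{equation}\label{eq:coer}
\begin{aligned}
G&\ge J(a,z)-J(b^*,z)=\cg(a,y^*)+\la f(\mu,\cdot)-f(m^*,\cdot),\mu-m^*\ra\\
&\ge\cg(a,y^*)\ge C^{-1}\|\mu-m^*\|_\TV^2\ge C^{-1}\|z-y^*\|^2 .
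\end{aligned}
\end{equation}
Next, \eqref{eq:tv} gives
\begin{equation}\label{eq:speed}
\|\dot\mu\|_\TV=\|\hr_y-\mu\|_\TV\le C\sqrt Q .
\end{equation}
Finally, since $\mu\le C\hr_y$, there is a constant $C_1$ such that
\begin{equation}\label{eq:GQ}
G\le\kappa\la|a-b^y|^2,\mu\ra+\kappa\|b^y-b^z\|_\infty^2\le C_1Q+C\|y-z\|^2 .
\end{equation}

\medskip
\noindent\emph{Step 3: the derivative of $G$.} Fix $\tau$, and let primes denote values at time $\tau+\varepsilon$, with $\varepsilon\downarrow0$. Write
\[
G'-G=\bigl[J(a',z)-J(a,z)\bigr]+\bigl[\cg(a',z')-\cg(a',z)\bigr]=:I_1+I_2 .
\]
We have $\mu\dot a=\dot w-a\dot\mu=(b^y-a)\hr_y$. Therefore
\[
\partial_\tau\bigl(c(\cdot,a)\mu\bigr)=\bigl(c(\cdot,b^y)-D_c(b^y,a)\bigr)\hr_y-c(\cdot,a)\mu .
\]
Integrating in $x$ and adding $\la V^z,\dot\mu\ra$, we find
\[
\lim_{\varepsilon\downarrow0}\frac{I_1}\varepsilon=J(b^y,z)-J(a,z)-Q=\cg(b^y,z)-G-Q\le C\|y-z\|^2-G-Q .
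\]

For $I_2$, the inequality $\delta^z\le J(b^{z'},z)$ gives $\delta^{z'}-\delta^z\ge\la V^{z'}-V^z,\hr_{z'}\ra$. Hence
\[
I_2\le\la V^{z'}-V^z,\ \mu'-\hr_{z'}\ra .
\]
By~\eqref{eq:speed}, $\|V^{z'}-V^z\|_\infty\le C\varepsilon\sqrt Q+o(\varepsilon)$. In total variation,
\[
\mu'-\hr_{z'}=-\frac{\mu'-\mu}\varepsilon+(\hr_y-\hr_z)+o(1).
\]
The first term contributes a nonpositive amount, because $V^{z'}-V^z=f(\mu',\cdot)-f(\mu,\cdot)$ and $f$ is monotone. Thus $\limsup I_2/\varepsilon\le C\sqrt Q\,\|y-z\|$.

\medskip
\noindent\emph{Step 4: conclusion.} By Young's inequality and~\eqref{eq:GQ}, for almost every $\tau$,
\[
\dot G\le-G-\tfrac12Q+C\|y-z\|^2\le-(1+\eta)G+C\|y-z\|^2,\qquad \eta=\frac1{2C_1}.
\]
Gr\"onwall's lemma and~\eqref{eq:coer} finish the proof.
\end{proof}

\begin{cor}\label{cor:stab}
Let $y$ be a random $C^1$ path in $K$, and define
\[
\xi=\dot y+y-T(y),\qquad n_\tau=\int_0^\tau e^{\sigma-\tau}\xi_\sigma\,d\sigma .
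\]
Let $p\ge2$. Suppose that $\|n_\tau\|_{L^p}\le\phi(\tau)$ for all $\tau$, where $e^{\tau/2}\phi(\tau)$ is nondecreasing. Then
\[
\|y_\tau-y^*\|_{L^p}\le C\bigl(\phi(\tau)+e^{-\tau/2}\bigr).
\]
\end{cor}

\begin{proof}
Let $z$ be as in Proposition~\ref{prop:stab}, and put $\tilde\phi(\tau)=\phi(\tau)+e^{-\tau/2}$. The difference $y-z$ has derivative $\xi-(y-z)$, so $y_\sigma-z_\sigma=e^{-\sigma}(y_0-y^*)+n_\sigma$. For $\sigma\le\tau$ this gives
\[
\|y_\sigma-z_\sigma\|_{L^p}^2\le C\tilde\phi(\sigma)^2\le Ce^{\tau-\sigma}\tilde\phi(\tau)^2 .
\]
By the proposition and Minkowski's inequality in $L^{p/2}$, $\|z_\tau-y^*\|_{L^p}^2\le C\eta^{-1}\tilde\phi(\tau)^2$. The triangle inequality concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:belief}}
Read in slow time, the belief $Y$ has $\xi=\ell(X)-T(Y)$. Hence $n_{\tau_t}=\la\ell,N_t\ra$, where
\[
N_t=\int_0^t\lambda_se^{\tau_s-\tau_t}\bigl(\delta_{X_s}-\hr_{Y_s}\bigr)ds .
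\]
This signed measure has mass zero and $\|N_t\|_\TV\le2$. For $h\in C(\T^d;\R^n)$, put
\[
[h]=\sup_{y\in K}\|S_{b^y}h\|_{C^1}\le C\|h\|_\infty .
\]

\begin{lem}\label{lem:noise}
For $2\le p<\infty$, we have $\|\la h,N_t\ra\|_{L^p}\le C_p[h]\sqrt{\lambda_t}$, with $C_p$ independent of $n$.
\end{lem}

\begin{proof}
Let $\psi^y=S_{b^y}h$ and $\Psi_t=\psi^{Y_t}(X_t)$. By~\eqref{eq:S} and~\eqref{eq:XY}, for $s\le t$,
\begin{equation}\label{eq:psi}
\|\psi^{Y_t}-\psi^{Y_s}\|_{C^1}\le C[h]\,\|Y_t-Y_s\|\le C[h](\tau_t-\tau_s).
\end{equation}
Define a continuous process $R$ by
\[
\Psi_t-\Psi_0=-\int_0^t\la h,\delta_{X_s}-\hr_{Y_s}\ra\,ds+\sqrt2\int_0^t\nabla\psi^{Y_s}(X_s)\,dW_s+R_t .
\]
We claim that $|R_t-R_s|\le C[h](\tau_t-\tau_s)$. Take a partition $(t_i)$ of $[s,t]$ and apply It\^o's formula to $\psi^{Y_{t_i}}(X_\cdot)$ on each $[t_i,t_{i+1}]$. As the mesh tends to zero, the summed drift and martingale terms converge in $L^2$ to the increments of the two integrals above, by~\eqref{eq:psi} and Lemma~\ref{lem:reg}. Thus $R_t-R_s$ is the limit of $\sum_i(\psi^{Y_{t_{i+1}}}-\psi^{Y_{t_i}})(X_{t_{i+1}})$, and~\eqref{eq:psi} proves the claim.

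The weight $k_s=\lambda_se^{\tau_s}=\lambda e^{(1-\gamma)\tau_s}$ is nondecreasing. Integration by parts gives
\[
e^{\tau_t}\la h,N_t\ra=k_0\Psi_0-k_t\Psi_t+\int_0^t\Psi_s\,dk_s+\int_0^tk_s\,dR_s+\sqrt2\int_0^tk_s\nabla\psi^{Y_s}(X_s)\,dW_s .
\]
The first three terms together are bounded by $2[h]\lambda_te^{\tau_t}$. Since $\lambda,\gamma\le1$,
\begin{align*}
\int_0^tk_s\lambda_s\,ds&\le\sqrt\lambda\int_0^{\tau_t}e^{(1-\gamma/2)\sigma}d\sigma\le2\sqrt{\lambda_t}\,e^{\tau_t},\\
\int_0^tk_s^2\,ds&=\lambda\int_0^{\tau_t}e^{(2-\gamma)\sigma}d\sigma\le\lambda_te^{2\tau_t}.
\end{align*}
The first bound controls the fourth term. The second controls the martingale, by the Burkholder--Davis--Gundy inequality, whose constant does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:belief}]
\emph{Step 1: Hilbert representations.} Apply Lemma~\ref{lem:noise} to the first $n$ coordinates of $\ell$ in an orthonormal basis, and let $n$ increase. This gives $\|\la\ell,N_t\ra\|_{L^p}\le C_p\sqrt{\lambda_t}$. Corollary~\ref{cor:stab}, with $\phi(\tau)=C_p\sqrt\lambda\,e^{-\gamma\tau/2}$, yields~\eqref{eq:beliefY}.

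\medskip
\noindent\emph{Step 2: arbitrary representations.} We use heat-kernel smoothing, as is done for occupation measures of Markov diffusions in~\cite{WZ}. For $j\in\mathbb Z^d\setminus\{0\}$, let $e_j(x)=e^{2\pi ij\cdot x}$ and $\varphi_j=e_j/(4\pi^2|j|^2)$. Since $\Delta\varphi_j=-e_j$, we have $S_ae_j=\varphi_j+S_a(a\cdot\nabla\varphi_j)$. Hence $[e_j]\le C/|j|$.

If $\Lip(h)\le1$, then $\|h-e^{\varepsilon\Delta}h\|_\infty\le C\sqrt\varepsilon$ and $\sum_j|j|^2|\hat h(j)|^2\le1$. By the Cauchy--Schwarz inequality, for $\varepsilon\in(0,1]$,
\[
\|N_t\|_*^2\le C\varepsilon+C\sum_{j\ne0}\frac{e^{-\varepsilon|j|^2}}{|j|^2}\,|\la e_j,N_t\ra|^2 .
\]
Lemma~\ref{lem:noise} and Minkowski's inequality then give
\[
\bigl\|\,\|N_t\|_*\bigr\|_{L^p}^2\le C_p\Bigl(\varepsilon+\lambda_t\sum_{j\ne0}|j|^{-4}e^{-\varepsilon|j|^2}\Bigr).
\]
The sum is at most $C$ for $d\le3$, $C\log(e/\varepsilon)$ for $d=4$, and $C\varepsilon^{2-d/2}$ for $d\ge5$. Choose $\varepsilon=\lambda_t$ if $d\le4$, and $\varepsilon=\lambda_t^{2/(d-2)}$ otherwise. The right-hand side is then at most $C_pr_d(\lambda_t)$.

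Since $N_t$ has mass zero, duality gives $\|\la\ell,N_t\ra\|\le\Lip(\ell)\|N_t\|_*$. Since $r_d(s)/s$ is nonincreasing and $\gamma\le1$, the function $e^\tau r_d(\lambda e^{-\gamma\tau})$ is nondecreasing. Corollary~\ref{cor:stab} therefore gives
\[
\|Y_t-y^*\|_{L^p}^2\le C_p\bigl(r_d(\lambda_t)+e^{-\tau_t}\bigr).
\]
For $d\le3$ this is~\eqref{eq:beliefY}. For the canonical representation it is~\eqref{eq:beliefW}.

\medskip
\noindent\emph{Step 3: almost sure convergence.} If $\gamma>0$, the right-hand side of~\eqref{eq:beliefW} decays at least like a negative power of $t$ that does not depend on $p$. For large $p$ we get $\E\sum_{n\ge1}\cw_1(m_n,m^*)^p<\infty$. So $m_n\to m^*$ almost surely. Finally, $\cw_1(m_t,m_n)\le C\lambda_n$ for $t\in[n,n+1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Comparison with the conditional equilibrium}
As in~\cite{BLRW}, we freeze the belief over intervals of fixed length. We also keep track of how the frozen semigroup depends on $y$.

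\begin{proof}[Proof of part 1]
We use a standard consequence of Girsanov's theorem and Pinsker's inequality. Suppose that two diffusions with noise $\sqrt2\,dW$ start at the same point, and that their bounded, possibly path-dependent drifts differ by at most $\varepsilon$. Then their laws after one unit of time differ by at most $\varepsilon$ in total variation.

Let $\Pi_yg=\la g,\hr_y\ra$ and $M_y=P_1^{b^y}-\Pi_y$, as operators on $C(\T^d)$. For $n\ge1$ we have $M_y^n=P_n^{b^y}-\Pi_y$, so $\|M_y^n\|\le C\theta^n$. The fact just recalled and Lemma~\ref{lem:reg} give $\|M_y-M_{y'}\|\le C\|y-y'\|$. By telescoping,
\[
\|M_y^n-M_{y'}^n\|\le Cn\theta^n\|y-y'\| .
\]
Given $\|h\|_\sharp\le1$, set $h_n(\cdot,y)=M_y^n(I-\Pi_y)h(\cdot,y)$ for $n\ge0$. Then
\[
h_{n+1}(\cdot,y)=P_1^{b^y}h_n(\cdot,y),\qquad \|h_n\|_\infty\le C\theta^n,\qquad \|h_n\|_\sharp\le C(n+1)\theta^n .
\]
On $[s,s+1]$ the belief stays within $C\lambda_s$ of $Y_s$. Condition on the past at time $s$, and compare $X$ with the diffusion of drift $b^{Y_s}$. This gives
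\[
\bigl|\E\,h_n(X_{s+1},Y_{s+1})-\E\,h_{n+1}(X_s,Y_s)\bigr|\le C\lambda_s\|h_n\|_\sharp .
\]
Take $s=t-n-1$ and sum over $0\le n<\lfloor t\rfloor$. By~\eqref{eq:rates}, $\lambda_{t-n-1}\le(n+2)\lambda_t$. Hence
\[
\bigl|\E\,h(X_t,Y_t)-\E\la h(\cdot,Y_t),\hr_{Y_t}\ra\bigr|=|\E\,h_0(X_t,Y_t)|\le C(\lambda_t+\theta^t).
\]
If $\lambda\le|\log\theta|$, then $\theta^t\le e^{-\tau_t}$. Otherwise $\lambda_t\ge|\log\theta|/(1+t)\ge\theta^t/C$. The claim follows in both cases.
\end{proof}

\subsubsection{Averaging the best response}
By concavity, $\omega(r)/r$ is nonincreasing. Consequently,
\begin{equation}\label{eq:Om}
\Omega(kr)\le k^2\Omega(r)\quad(k\ge1),\qquad r^2\le\Omega(r)\le r\quad(0\le r\le1),
\end{equation}
and $r^2\le C\Omega(r)$ on bounded intervals.

\begin{lem}\label{lem:avg}
Let Assumption~\ref{ass:om} hold. For every $K$-valued random variable $Y$,
\[
\bigl\|\E\,\hr_Y-\hr_{\E Y}\bigr\|_\TV\le C\,\Omega\bigl(\|Y-y^*\|_{L^2}\bigr).
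\]
\end{lem}

\begin{proof}
Fix $y\in K$, and put $r=\|y-y^*\|$ and $v=u^y-u^*$. All remainders below are uniform in $x$ and $y$. Since $\|\nabla v\|_\infty\le Cr$, Taylor's formula for $H$ gives
\[
L_{b^*}v+V^y-V^*+O(r^2)=\delta^y-\delta^{y^*}.
\]
By Lemma~\ref{lem:lin}(iii), $\nabla v=\nabla S_{b^*}A(y-y^*)+O(\Omega(r))$. Since $\|b^y-b^*\|_\infty\le Cr$, we also have
\[
-\nabla v=c_\alpha(\cdot,b^y)-c_\alpha(\cdot,b^*)=c_{\alpha\alpha}(\cdot,b^*)(b^y-b^*)+O(\Omega(r)).
\]
Thus $b^y-b^*=\Lambda(y-y^*)+O(\Omega(r))$, where $\Lambda=-c_{\alpha\alpha}(\cdot,b^*)^{-1}\nabla S_{b^*}A$ is bounded and linear. Insert this in~\eqref{eq:pi} and use $\|\hr_y-m^*\|_\TV\le Cr$. For continuous $h$ with $\|h\|_\infty\le1$, we get
\[
\la h,\hr_y-m^*\ra=\la\Lambda(y-y^*)\cdot\nabla S_{b^*}h,\ m^*\ra+O(\Omega(r)).
\]
The main term is affine in $y$, so it cancels in $\E\hr_Y-\hr_{\E Y}$. Therefore
\[
\|\E\hr_Y-\hr_{\E Y}\|_\TV\le C\,\E\,\Omega(\|Y-y^*\|)+C\,\Omega(\|\E Y-y^*\|).
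\]
Let $s=\|Y-y^*\|_{L^2}$, which we may assume positive. The last term is at most $C\Omega(s)$. The inequality $\Omega(r)\le r\,\omega(s)(1+r/s)$ gives $\E\,\Omega(\|Y-y^*\|)\le2\Omega(s)$.
\end{proof}

\subsubsection{Proof of the rest of Theorem~\ref{thm:main}}
\begin{proof}[Proof of parts 2 and 3]
By~\eqref{eq:LL} and Lemma~\ref{lem:reg}, $\DLL(\nabla u^*,\nabla u^y)\le C\|y-y^*\|^2$. So part 2 follows from~\eqref{eq:beliefY}. For part 3, put
\[
\varepsilon_t=\Omega\bigl(\sqrt{\lambda_t}\bigr)+e^{-\tau_t/2},\qquad \bar y_t=\E Y_t\in K .
\]
By~\eqref{eq:beliefY}, \eqref{eq:Om} and Lemma~\ref{lem:avg},
\begin{equation}\label{eq:eps}
\lambda_t+e^{-\tau_t}+\E\|Y_t-y^*\|^2+\bigl\|\E\hr_{Y_t}-\hr_{\bar y_t}\bigr\|_\TV\le C\varepsilon_t .
\end{equation}

\noindent\emph{Step 1: the mean belief is a perturbed fictitious play.} Part 1, applied to functions of $x$ alone, and~\eqref{eq:eps} give $\|\Law(X_t)-\hr_{\bar y_t}\|_\TV\le C\varepsilon_t$. In slow time, $\bar y$ is a deterministic $C^1$ path with derivative $\E\,\ell(X)-\bar y$. Its perturbation in the sense of Corollary~\ref{cor:stab} is
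\[
\xi_{\tau_t}=\la\ell,\Law(X_t)-\hr_{\bar y_t}\ra,\qquad \|\xi_{\tau_t}\|\le C\varepsilon_t .
\]
Since $\gamma\le\frac12$, the function
\[
e^{\tau_t/2}\varepsilon_t=\lambda e^{(1/2-\gamma)\tau_t}\,\frac{\omega(\sqrt{\lambda_t})}{\sqrt{\lambda_t}}+1
\]
is nondecreasing. It follows that $\|n_{\tau_t}\|\le C\varepsilon_t\int_0^{\tau_t}e^{(\sigma-\tau_t)/2}d\sigma\le C\varepsilon_t$. Corollary~\ref{cor:stab} now gives
\begin{equation}\label{eq:mean}
\|\bar y_t-y^*\|\le C\varepsilon_t .
\end{equation}

\noindent\emph{Step 2: the joint law.} For $\|h\|_\sharp\le1$, decompose
\begin{align*}
\E\,h(X_t,Y_t)-\E\la h(\cdot,Y_t),m^*\ra
&=\E\bigl[h(X_t,Y_t)-\la h(\cdot,Y_t),\hr_{Y_t}\ra\bigr]\\
&\quad+\E\la h(\cdot,Y_t)-h(\cdot,y^*),\ \hr_{Y_t}-m^*\ra\\
&\quad+\la h(\cdot,y^*),\ \E\hr_{Y_t}-\hr_{\bar y_t}\ra+\la h(\cdot,y^*),\ \hr_{\bar y_t}-m^*\ra .
\end{align*}
The first term is controlled by part 1. The second is bounded by $C\,\E\|Y_t-y^*\|^2$, and the fourth by $C\|\bar y_t-y^*\|$. By~\eqref{eq:eps} and~\eqref{eq:mean}, all four terms are $O(\varepsilon_t)$.
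\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Let $\gamma=0$ and let $(X_t,Y_t)$ be stationary. We omit the time index in expectations, and write $\mathfrak b_\lambda=\cw_1(\rho_\lambda,m^*\otimes\rho_\lambda^Y)$.

\begin{proof}[Proof of part 1]
Choose $v\in B^*$ such that $g(x)=v(\ell(x)-y^*)$ is not constant. Note that $\la g,m^*\ra=0$. Put $U_t=v(Y_t-y^*)$, so that $dU_t=\lambda(g(X_t)-U_t)\,dt$. Since $\E U_t^2$ is constant, $\E[g(X)U]=\E U^2$. The function $g(x)\,v(y-y^*)$ is Lipschitz on $\T^d\times K$ and has mean zero under $m^*\otimes\rho_\lambda^Y$. Hence
\[
\E U^2\le C\,\mathfrak b_\lambda .
\]
Both claims will follow once we show that $\E U^2\ge\lambda/C$ for small $\lambda$.

Let $\chi=S_{b^*}g$, which is not constant, and let $Z_t=U_t+\lambda\chi(X_t)$. By It\^o's formula,
\[
dZ_t=\lambda\Bigl(-U_t+\bigl((b^{Y_t}-b^*)\cdot\nabla\chi\bigr)(X_t)\Bigr)dt+\sqrt2\,\lambda\,\nabla\chi(X_t)\cdot dW_t .
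\]
Since $\E Z_t^2$ is constant, we obtain
\[
\lambda\,\E|\nabla\chi(X)|^2\le C\|Z\|_{L^2}\|Y-y^*\|_{L^2}\le C\sqrt\lambda\,\|Z\|_{L^2},
\]
where the last step is~\eqref{eq:beliefY} with $t\to\infty$. By Corollary~\ref{cor:stat} with $\omega\equiv1$, $\E|\nabla\chi(X)|^2$ tends to $\la|\nabla\chi|^2,m^*\ra>0$ as $\lambda\to0$. Thus $\|Z\|_{L^2}\ge\sqrt\lambda/C$ for small $\lambda$. Since $|Z-U|\le C\lambda$, the same holds for $U$.
\end{proof}

\begin{proof}[Proof of part 2]
The assumptions were checked in Subsection~\ref{sub:cos}. Multiply~\eqref{eq:hjb} by $\cos2\pi x$ and integrate. Since $\partial_xu^y$ is uniformly bounded,
\[
\tfrac12\Phi'(y)=-2\pi\int\partial_xu^y\sin2\pi x\,dx+\tfrac12\int|\partial_xu^y|^2\cos2\pi x\,dx\le C\|\partial_xu^y\|_{L^2(dx)} .
\]
On the other hand, \eqref{eq:LL} and~\eqref{eq:gap} give
\[
-\Phi'(y)\,T(y)\ge\cg(b^*,y)=\tfrac12\|\partial_xu^y\|_{L^2(dx)}^2 .
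\]
Hence $\Phi'(y)\le-C\,T(y)$ for $y>0$. For $y\le0$ both sides vanish.

Stationarity gives $\E Y=\E\cos2\pi X$, so $|\E Y|\le2\pi\mathfrak b_\lambda$. By part 1 of Theorem~\ref{thm:main}, $|\E Y-\E\,T(Y)|\le C\lambda$. We have just proved that $\lambda\le C\mathfrak b_\lambda$ for small $\lambda$. With~\eqref{eq:Phi} and Jensen's inequality, we obtain
\begin{equation}\label{eq:low}
\tfrac12\Omega(\E Y_+)\le\Phi'(\E Y_+)\le\E\,\Phi'(Y)\le-C\,\E\,T(Y)\le C\,\mathfrak b_\lambda ,
\end{equation}
where $Y_+=\max(Y,0)$.

We know that $\E Y^2\ge\lambda/C$, and~\eqref{eq:beliefY} gives $\E Y^4\le C\lambda^2$. H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ then yields $\E|Y|\ge\beta\sqrt\lambda$, for some $\beta\in(0,1)$ independent of small $\lambda$.

If $|\E Y|\ge\beta\sqrt\lambda/2$, then $\mathfrak b_\lambda\ge\sqrt\lambda/C\ge\Omega(\sqrt\lambda)/C$. Otherwise $\E Y_+=\frac12(\E|Y|+\E Y)\ge\beta\sqrt\lambda/4$, and~\eqref{eq:low} with~\eqref{eq:Om} gives the same conclusion.
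\end{proof}

\appendix

\section{Solvability of the ergodic HJB equation}\label{app:hjb}
We recall the classical Bernstein argument, since Assumption~\ref{ass:c} is weaker than the corresponding assumption in~\cite{BLRW}. The minimizer in the definition of $H$ equals $H_p$. It is $C^1$, and $|H_p|\le C(1+|p|)$. Moreover $H_x=c_x(x,H_p)$. Thus $H\in C^2$. For $s\in[0,1]$, the Hamiltonian $H^s=sH-(1-s)|p|^2$ satisfies
\[
H^s\le C-|p|^2/C,\qquad |H^s_x|\le C(1+|p|^2).
\]

Let $g$ be smooth, with $\|g\|_\infty+\Lip(g)\le C$. Suppose that $u\in C^{2,1/2}$ has mean zero and solves
\[
\Delta u+H^s(x,\nabla u)+sg=\delta .
\]
Evaluating at the extrema of $u$ gives $|\delta|\le C$. By Schauder theory, $u\in C^3$. At a maximum point of $|\nabla u|^2$ we have $D^2u\,\nabla u=0$, and so
\[
0\ge\tfrac12\Delta|\nabla u|^2=|D^2u|^2-\nabla u\cdot(H^s_x+s\nabla g).
\]
At that point $|D^2u|^2\le C(1+|\nabla u|^3)$, while the equation gives $\Delta u\ge|\nabla u|^2/C-C$. Hence $\|\nabla u\|_\infty\le C$. The $W^{2,q}$ and Schauder estimates~\cite{GT} then bound $\|u\|_{C^{2,1/2}}$ uniformly in $s$.

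The set of $s$ for which a solution exists contains $0$, and it is closed by this bound. It is open by the implicit function theorem. Indeed, by Lemma~\ref{lem:lin}(iii) and Schauder theory, the linearization $(v,\delta')\mapsto L_av-\delta'$, with $a=H^s_p(\cdot,\nabla u)$, is an isomorphism from $\{v\in C^{2,1/2}:\int v=0\}\times\R$ onto $C^{1/2}$. So a solution exists for $s=1$. Mollifying $V^y$ and passing to the limit gives a solution of~\eqref{eq:hjb} with $\|u^y\|_{C^2}+\|b^y\|_{C^1}\le C$. \qed

\section{Proof of Proposition~\ref{prop:inv}}
The process is Feller on the compact space $\T^d\times K$, so an invariant law exists. For uniqueness we use an asymptotic coupling in the manner of~\cite{HMS}. By ergodic decomposition, it suffices to show that any two ergodic invariant laws $\rho,\rho'$ coincide.

Fix a Lipschitz function $h$ on $\T^d\times K$. By Birkhoff's theorem, there are starting points $(x,y)$ and $(x',y')$ from which the time averages of $h$ converge almost surely to $\la h,\rho\ra$ and $\la h,\rho'\ra$, respectively. Let $(X,Y)$ start from $(x,y)$. Choose $\zeta\in\R^d$ representing $x'-x$, and define
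\[
X'_t=X_t+(1-t)_+\,\zeta,\qquad dY'_t=\lambda\bigl(\ell(X'_t)-Y'_t\bigr)dt,\qquad Y'_0=y' .
\]
Then $X'_t=X_t$ for $t\ge1$, and $\|Y_t-Y'_t\|\le Ce^{-\lambda t}$. So the time averages of $h$ along $(X',Y')$ converge almost surely to $\la h,\rho\ra$. Moreover,
\[
dX'_t=b^{Y'_t}(X'_t)\,dt+\sqrt2\,(dW_t+\vartheta_t\,dt),
\]
with $\vartheta$ adapted and $|\vartheta_t|\le Ce^{-\lambda t}$. Novikov's condition holds on $[0,\infty)$. By Girsanov's theorem, $(X',Y')$ solves~\eqref{eq:XY} from $(x',y')$ under an equivalent probability measure. The same time averages therefore converge almost surely to $\la h,\rho'\ra$. Since $h$ was arbitrary, $\rho=\rho'$. \qed

\end{document}
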